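\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\providecommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title[Finitely additive martingale transport]{Duality and a dichotomy for finitely additive martingale transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finitely additive martingale transport is compared with its $\sigma$-additive counterpart. Let $M_1$ be the set of finitely additive martingale laws on $\mathbb{R}^n$ which have given $\sigma$-additive marginals and vanish on the null sets of a reference probability $P^*$. Rigo showed that, if $M_1\ne\emptyset$, every measurable cost $c\ge 0$ has a minimizer in $M_1$. We prove that the minimum always equals the dual value. Our main result concerns the case where $P^*$ is the law of a Markov chain with transition densities, which may vanish on arbitrary sets. The $\sigma$-additive elements of $M_1$ are then either absent or dense. They are dense if and only if the sets negligible for all of $M_1$ are closed under countable unions. In that case, the finitely additive, the $\sigma$-additive and the dual problem have the same value for each bounded measurable $c$. The theorem extends to $\mathbb{R}^d$ if the marginals charge no hyperplane. Without the martingale constraint, it holds for every $P^*$ dominated by a product measure. Criteria for the existence of absolutely continuous and of equivalent couplings follow.
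\end{abstract}

\maketitle

\section{Introduction}

\noindent In martingale transport, an expected cost is minimized over the laws of martingales with prescribed marginals \cite{BHLP}. If the cost is only measurable, there may be no minimizer and there may be a duality gap. One way to close the gap is to relax the dual problem \cite{BNT}, \cite{DM}. Rigo \cite{RIGO} proposed instead to relax the primal one, by admitting finitely additive couplings. Here we show that this does close the gap. For a large class of reference measures, we also find exactly when it leaves the primal value unchanged.

\medskip

\noindent We write {\em f.a.p.} for finitely additive probability, and we reserve {\em probability measure} for the $\sigma$-additive case. The integral of $f$ with respect to $P$ is denoted by $P(f)$.

\subsection{The framework}
Let $n\ge 2$ and let $(\Omega_i,\mathcal{A}_i,\mu_i)$, $1\le i\le n$, be $\sigma$-additive probability spaces. Denote their product by $(\Omega,\mathcal{A},\mu)$ and the coordinates by $\pi_i$. Fix $\mu_i$-integrable maps $X_i:\Omega_i\rightarrow\mathbb{R}^d$, regarded also as functions on $\Omega$, and put $X=(X_1,\ldots,X_n)$. Let $M$ be the set of f.a.p.'s on $\mathcal{A}$ with marginals $\mu_1,\ldots,\mu_n$, and $\Gamma$ the set of probability measures in $M$. Given a f.a.p. $P^*$ on $\mathcal{A}$, define
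$$M_1=\bigl\{P\in M:P\ll P^*\text{ and }X\text{ is a }P\text{-martingale}\bigr\}.$$
Two choices of $X$ deserve a name. The {\em real case} is $\Omega_i=\mathbb{R}$, with the Borel sets, and $X_i=\pi_i$. The case $X=0$ is ordinary multi-marginal transport, since the martingale constraint is then void.

\medskip

\noindent In these two cases, Rigo proves that $P\mapsto P(c)$ attains its infimum on $M_1$ for each measurable $c:\Omega\rightarrow[0,\infty]$, provided $M_1\ne\emptyset$ \cite[Theo. 2]{RIGO}. He obtains duality on $M$, and conjectures it under the martingale constraint \cite[Theo. 3, Ex. 6]{RIGO}. In the real case, he characterizes $M_1\ne\emptyset$ when $P^*$ has compact support. He characterizes $M_1\cap\Gamma\ne\emptyset$ when, in addition, at most one marginal of $P^*$ is not discrete \cite[Cor. 8, Theo. 9]{RIGO}. Finally, he asks for results with $P\sim P^*$ instead of $P\ll P^*$.

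\subsection{Content of this paper}
Theorem \ref{dual} gives duality on $M_1$, and a criterion for $M_1\ne\emptyset$, with no assumption on $P^*$. In particular, it proves the conjecture.

\medskip

\noindent The main result is Theorem \ref{main}. To describe it in the real case, suppose that $P^*$ is equivalent to the law of a Markov chain with transition densities. The densities may vanish on arbitrary sets, and for $n=2$ this just means that $P^*$ is dominated by a product measure. Call $A\in\mathcal{A}$ {\em polar} if $P(A)=0$ for all $P\in M_1$. If $M_1\ne\emptyset$, then
\begin{align*}
M_1\cap\Gamma\ne\emptyset\quad&\Longleftrightarrow\quad M_1\cap\Gamma\text{ is dense in }M_1\\
&\Longleftrightarrow\quad\text{countable unions of polar sets are polar}.
\end{align*}
Thus, as soon as there is one $\sigma$-additive competitor, Rigo's minimum is the value of the $\sigma$-additive problem, and the latter has no duality gap. This is true of every measurable cost bounded by a sum of $\mu_i$-integrable functions. If $n=2$, it is true of every measurable cost for which the $\sigma$-additive value is finite. No absence of arbitrage is assumed. Examples \ref{plane}--\ref{memory} show that none of the three hypotheses of Theorem \ref{main} can be omitted.

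\medskip

\noindent Section \ref{exist} deals with existence. We answer the question on $P\sim P^*$, for f.a.p.'s when $P^*$ is any probability measure, and for probability measures when $P^*$ is as above. For $n=2$ and $X=0$, the existence of $P\in\Gamma$ with $P\ll P^*$, or with $P\sim P^*$, is the problem studied in \cite{BPRS}. When $P^*\ll\mu$, we solve both versions by conditions on rectangles.

\medskip

\noindent Some comments on earlier work are in order. The proof of Theorem \ref{dual} is a Hahn--Banach argument, close to \cite[Theo. 3]{RIGO}, \cite[Theo. 3]{BPR13} and \cite[Cor. 4.2]{EKSO}. The difficulty lies in returning to probability measures. We do so along the lines of Delbaen and Schachermayer \cite{DS}, but the usual closedness of the set of payoffs fails when marginals are prescribed \cite{ALS}. Nutz, Wiesel and Zhao \cite{NWZ1} show that limits of such payoffs keep their algebraic form, for two dates on the line and for measures equivalent to a product. Integrability may be lost, however. In \cite{NWZ2}, where only the last marginal is prescribed, they list a fundamental theorem of asset pricing as an open problem. R\'asonyi \cite{RAS} treats general families of static options, and obtains a common pricing measure under an additional hypothesis.

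\medskip

\noindent Our substitute for closedness is a Fatou lemma for such payoffs, valid under {\em every f.a.p.} in $M_1$. Its proof borrows two ideas: the comparison with reference points, as in \cite{RT} and \cite{NWZ1}, and a quantitative bound on strategies, as in \cite{RS}.

\section{Preliminaries}

\noindent All sets and functions are measurable. For f.a.p.'s, $P\ll Q$ means that each $Q$-null set is $P$-null, and $P\sim Q$ that the null sets are the same. ``A.s.'' means outside a $P^*$-null set. We put
\begin{gather*}
\oplus_if_i=\sum_{i=1}^nf_i\circ\pi_i,\qquad L=\bigl\{\oplus_if_i:f_i\in L_1(\mu_i)\bigr\},\\
\Delta_i=X_{i+1}-X_i,\qquad w_0=\sum_{i=1}^n\bigl(1+\abs{X_i}\bigr).
\end{gather*}

\subsection{Integrals and topology}
For $0\le f\le\infty$, one sets $P(f)=\sup_kP(f\wedge k)$. The integral extends linearly to the $f$ with $P(\abs{f})<\infty$; see \cite[Sect. 2.1]{RIGO}. If $w\ge 0$ and $P(w)<\infty$, then $P((w-k)^+)\rightarrow 0$, so that
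\begin{equation}\label{ui}
P(w1_A)\rightarrow 0\quad\text{as}\quad P(A)\rightarrow 0.
\end{equation}
Sets of f.a.p.'s carry the topology of setwise convergence. The set of all f.a.p.'s is compact, and so is $M$. For bounded $f$, the map $P\mapsto P(f)$ is continuous.

\subsection{Martingales and payoffs}
For $P\in M$, we say that $X$ is a $P$-martingale if $P(h_i\cdot\Delta_i)=0$ whenever $i<n$ and $h_i$ is a bounded $\mathbb{R}^d$-valued function of $(\pi_1,\ldots,\pi_i)$. (In \cite{RIGO} one also asks that $P(X_1)=0$, which is a condition on $\mu_1$ alone.) Let $S$ be the linear space of the functions
$$Z=\oplus_if_i+\sum_{i<n}h_i\cdot\Delta_i,$$
where the $h_i$ are as above, $f_i/(1+\abs{X_i})$ is bounded and $\mu_i(f_i)=0$. A f.a.p. $P\ll P^*$ belongs to $M_1$ if and only if each $Z\in S$ is $P$-integrable with $P(Z)=0$. Define
\begin{align*}
D(c)&=\sup\bigl\{a\in\mathbb{R}:a+Z\le c\text{ a.s. for some }Z\in S\bigr\},\\
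p(\xi)&=\inf\bigl\{a\in\mathbb{R}:a+Z\ge\xi\text{ a.s. for some }Z\in S\bigr\}.
\end{align*}
Thus $D(c)$ is the dual value of the cost $c$, and $p(\xi)$ is the superhedging price of $\xi$.

\subsection{Two classical facts}
Let $P^*$ be a probability measure. We use Lemma A1.1 and Theorem 2.1 of \cite{DS}; the second is a form of the Krein--\v{S}mulian theorem.
\begin{itemize}
\item[(K1)] If $g_k\ge 0$ are real functions, there are $g_k'\in\text{conv}\{g_k,g_{k+1},\ldots\}$ which converge a.s. in $[0,\infty]$.
\item[(K2)] A convex cone in $L_\infty(P^*)$ is weak$^*$ closed if it contains the limit of each a.s. convergent sequence of its elements bounded by $1$.
\end{itemize}

\section{Finitely additive and $\sigma$-additive couplings}

\subsection{Results}
We start with duality, under the convention $\min\emptyset=\infty$.

\begin{thm}\label{dual}
Let $P^*$ be any f.a.p. Then $M_1\ne\emptyset$ if and only if no $Z\in S$ satisfies $Z\ge 1$ a.s. Moreover,
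$$\min_{P\in M_1}P(c)=D(c)\quad\quad\text{for every }c:\Omega\rightarrow[0,\infty].$$
Both statements remain true if the constraint $P\ll P^*$ is dropped and ``a.s.'' is read as ``everywhere''.
\end{thm}

\begin{proof}
We only use that the null sets form an ideal, so the last assertion needs no separate proof. Clearly $P(c)\ge D(c)$ for $P\in M_1$. If $Z\ge 1$ a.s. for some $Z\in S$, then $M_1=\emptyset$. Also $D(c)=\infty$, since $a-aZ\le c$ a.s. for all $a>0$.

\medskip

\noindent Suppose there is no such $Z$. Then $p(0)=0$, and $p$ is real-valued and sublinear on $B=\{\xi:\xi/w_0\text{ is bounded}\}$. Given $\xi\in B$, take a linear $T\le p$ on $B$ with $T(\xi)=p(\xi)$. Then $T(1)=1$, $T=0$ on $S$, and $T(\zeta)\le 0$ if $\zeta\le 0$ a.s. Hence $P(A)=T(1_A)$ defines an element of $M$ with $P\ll P^*$, and $T=P$ on bounded functions. For $0\le\zeta\le w_0$,
$$0\le T(\zeta)-P(\zeta\wedge k)\le\sum_{i=1}^n\mu_i\bigl\{(1+\abs{X_i}-k/n)^+\bigr\}\longrightarrow 0.$$
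So $T=P$ on $B$, and $P\in M_1$. This proves
\begin{equation}\label{price}
p(\xi)=\max_{P\in M_1}P(\xi)\quad\quad\text{for all }\xi\in B.
\end{equation}
The same bound holds for $Q(\zeta)-Q(\zeta\wedge k)$, uniformly in $Q\in M$. Therefore $Q\mapsto Q(Z)$ is continuous on $M$ for each $Z\in S$, and $M_1$ is compact. By \eqref{price} with $\xi=-(c\wedge k)$, the closed sets $\{P\in M_1:P(c\wedge k)\le D(c)\}$ are non-empty. They decrease in $k$, and any common point satisfies $P(c)\le D(c)$.
\end{proof}

\noindent Since weak duality persists, $D(c)$ does not change if arbitrary centered $f_i\in L_1(\mu_i)$ are allowed in $S$. Note also that, by \eqref{price}, if $M_1\ne\emptyset$ then $A$ is polar if and only if $p(1_A)=0$.

\medskip

\noindent The main theorem involves three hypotheses.
\begin{itemize}
\item[(H1)] $P^*$ is a probability measure, equivalent to the restriction of a product of $\sigma$-finite measures to some $E\in\mathcal{A}$.
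\item[(H2)] Either $X=0$, or $E=\bigl\{\omega:(\omega_i,\omega_{i+1})\in E_i\text{ for all }i<n\bigr\}$ for some sets $E_i\in\mathcal{A}_i\otimes\mathcal{A}_{i+1}$.
\item[(H3)] Either $X=0$, or we are in the real case, or $\mu_i(X_i\in H)=0$ for all $i\ge 2$ and all affine hyperplanes $H\subset\mathbb{R}^d$.
\end{itemize}
Condition (H1) just says that $P^*$ is dominated by a product measure. Condition (H2) is automatic for $n=2$, and it holds for Markov chains with transition densities.

\begin{thm}\label{main}
Assume {\rm (H1)}, {\rm (H2)} and $M_1\ne\emptyset$. The following are equivalent.
\begin{itemize}
\item[(a)] Every countable union of polar sets is polar.
\item[(b)] $M_1\cap\Gamma$ is dense in $M_1$.
\item[(c)] Whenever $0\le c\le f^*$ for some $f^*\in L$,
\begin{equation}\label{three}
\inf_{Q\in M_1\cap\Gamma}Q(c)=\min_{P\in M_1}P(c)=D(c).
\end{equation}
\end{itemize}
Under {\rm (H3)}, they are also equivalent to
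\begin{itemize}
\item[(d)] $M_1\cap\Gamma\ne\emptyset$.
\end{itemize}
Finally, if {\rm (H3)} holds and either $n=2$ or $X=0$, then \eqref{three} is true for every $c:\Omega\rightarrow[0,\infty]$ such that its left-hand side is finite.
\end{thm}

\subsection{Proof of Theorem \ref{main}}
In this subsection, $P^*$ is a probability measure and $M_1\ne\emptyset$. Among the countable unions of polar sets, choose one of maximal $P^*$-probability and call it $F$. Each polar set is a.s. contained in $F$.

\begin{lem}\label{max}
There is $P_0\in M_1$ such that $P_0(A)>0$ whenever $P^*(A\setminus F)>0$.
\end{lem}

\begin{proof}
Fix $j\ge 1$ and let $\mathcal{G}=\{g:0\le g\le 1,\ P^*(g1_{F^c})\ge 1/j\}$. Suppose $g_k\in\mathcal{G}$ and $p(g_k)\rightarrow 0$. By (K1) and convexity, we can assume $g_k\rightarrow g\in\mathcal{G}$ a.s. Egorov's theorem gives $A\subset F^c$ with $P^*(A)>0$ and $g_k\ge 1/(2j)$ on $A$ for large $k$. Then $A$ is polar, which is impossible. Hence $\inf_{\mathcal{G}}p>0$.

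\medskip

\noindent Since $M_1$ is convex and compact, \eqref{price} and the minimax theorem yield $P_j\in M_1$ with $P_j(g)>0$ for all $g\in\mathcal{G}$. Take $P_0=\sum_{j\ge 1}2^{-j}P_j$.
\end{proof}

\noindent Let $w\ge w_0$ be a real function and $K_w=\{P\in M_1:P(w)<\infty\}$. Say that $w$ has the {\em Fatou property} if
$$P(Z+w)\le P(w)\quad\quad\text{for all }P\in K_w$$
whenever
\begin{equation}\label{seq}
Z_k\in S,\qquad Z_k\ge-w\text{ a.s.},\qquad Z_k\rightarrow Z\text{ a.s. in }(-\infty,\infty].
\end{equation}

\begin{lem}\label{bipolar}
If $w$ has the Fatou property and $\xi/w$ is bounded, then
$$\sup_{Q\in K_w\cap\Gamma}Q(\xi)=\sup_{P\in K_w}P(\xi).$$
\end{lem}

\begin{proof}
Let $\mathcal{C}$ be the cone of those $\zeta$ with $\zeta/w\in L_\infty(P^*)$ and $P(\zeta)\le 0$ for all $P\in K_w$. Suppose $\zeta_k\in\mathcal{C}$, $\abs{\zeta_k}\le w$ and $\zeta_k\rightarrow\zeta$ a.s. Fix $m\ge 1$. The cost
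$$c_k=m-\zeta_k\wedge m+w/k$$
is non-negative, and $P(c_k)\ge m+1/k$ for all $P\in M_1$ (it is infinite if $P\notin K_w$). By Theorem \ref{dual}, there is $Z_k\in S$ with
$$Z_k\ge\zeta_k\wedge m-w/k\ge-2w\quad\text{a.s.}$$
By (K1), suitable convex combinations of the $Z_k$ converge a.s. to some $Z\ge\zeta\wedge m$. The Fatou property, applied to $Z/2$, gives $P(\zeta\wedge m)\le 0$ for $P\in K_w$. Letting $m\rightarrow\infty$, we get $\zeta\in\mathcal{C}$. By (K2), $\{\zeta/w:\zeta\in\mathcal{C}\}$ is weak$^*$ closed.

\medskip

\noindent Now let $a<\sup_{P\in K_w}P(\xi)$, so that $\xi-a\notin\mathcal{C}$. By separation, there is $\varphi$ such that
$$P^*(w\abs{\varphi})<\infty\quad\text{and}\quad P^*(\varphi\,\zeta)\le 0<P^*(\varphi\,(\xi-a))\quad\text{for all }\zeta\in\mathcal{C}.$$
The cone $\mathcal{C}$ contains $S$ and the bounded non-positive functions. Hence $\varphi\ge 0$ a.s., and $\varphi/P^*(\varphi)$ is the density of some $Q\in K_w\cap\Gamma$ with $Q(\xi)>a$.
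\end{proof}

\noindent It remains to verify the Fatou property. Fix $P\in M_1$. A function $g$ is {\em tight} if $P(\abs{g}>t)\rightarrow 0$ as $t\rightarrow\infty$. A sequence converges {\em almost uniformly} if, outside sets of arbitrarily small $P$-probability, it converges uniformly for a metric of the compact space $[-\infty,\infty]$. Sums and products of tight functions are tight. If two real sequences converge almost uniformly and one of the limits is tight, their sum converges almost uniformly.

\medskip

\noindent Egorov's theorem is not available for $P$, but the marginals provide a partial substitute.

\begin{lem}\label{egorov}
Fix $i,j$ and $\tau:\Omega_i\rightarrow\mathbb{N}$, and consider the $[-\infty,\infty]$-valued functions of $(\tau(\pi_i),\pi_j)$. If a sequence of them converges a.s., it converges almost uniformly. If one of them is a.s. finite, it is tight.
\end{lem}

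\begin{proof}
Write the sequence as $\gamma_k(\tau(\pi_i),\pi_j)$, and let $B_m$ be the set where $\gamma_k(m,\cdot)$ converges. Since $P\ll P^*$, the event $\{\pi_j\notin B_{\tau(\pi_i)}\}$ is $P$-null. Take $N$ such that $\mu_i(\tau>N)$ is small, and apply Egorov's theorem under $\mu_j$ on each of $B_1,\ldots,B_N$. This gives the first claim. For the second, apply the first to the sequence $1(\abs{g}>k)$.
\end{proof}

\noindent Next, fix $i<n$ and let $v=(1,X_{i+1})$. For $B\in\mathcal{A}_{i+1}$, denote by $V(B)$ the smallest linear subspace of $\mathbb{R}^{d+1}$ containing $v(y)$ for $\mu_{i+1}$-almost all $y\in B$. It is the range of the matrix
$$\Sigma(B)=\int_Bv\,v^T\abs{v}^{-2}\,d\mu_{i+1}.$$
Therefore, if $C\in\mathcal{A}_i\otimes\mathcal{A}_{i+1}$ has sections $C_x$, the dimension of $V(C_x)$ and the orthogonal projection onto it are measurable in $x$.

\begin{lem}\label{ref}
Let $C\in\mathcal{A}_i\otimes\mathcal{A}_{i+1}$ and $\emptyset\ne U\in\mathcal{A}_i$. There are points $x^1,x^2,\ldots\in U$ and a measurable $\tau:\Omega_i\rightarrow\mathbb{N}$ such that
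$$V\bigl(C_x\cap C_{x^{\tau(x)}}\bigr)=V(C_x)\quad\quad\text{for all }x\in U.$$
\end{lem}

\begin{proof}
The sections of $C$ lie in a countably generated $\sigma$-field. So we can choose $x^m\in U$ such that the $C_{x^m}$ are dense in $\{C_x:x\in U\}$ for the pseudo-metric $\mu_{i+1}(B\triangle B')$. If $C_{x^m}$ is close enough to $C_x$, the rank of $\Sigma(C_x\cap C_{x^m})$ is at least that of $\Sigma(C_x)$. The inclusion $V(C_x\cap C_{x^m})\subset V(C_x)$ is then an equality. Let $\tau(x)$ be the first $m$ giving equality, and put $\tau=1$ off $U$.
\end{proof}

\noindent Call $A\in\mathcal{A}$ {\em full} if $\mu(A\cap\{\pi_i\in B\})>0$ for all $i$ and all $B$ with $\mu_i(B)>0$. The point of the next lemma is that $E^0$ may be much smaller than $E$.

\begin{lem}\label{two}
Let $P^*=\mu(\cdot\mid E)$, $E^0\subset E$ and $w\ge w_0$. Suppose some $P_0\in K_w$ satisfies $P_0(A)>0$ whenever $\mu(A\cap E^0)>0$. Then $w$ has the Fatou property in each of the following cases:
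\begin{itemize}
\item[(i)] $X=0$ and $E^0$ is full;
\item[(ii)] $n=2$, and $v(y)\in V(E^0_x)$ for $\mu$-almost all $(x,y)\in E$ with $x\notin N$, where $N$ is a countable union of measurable singletons.
\end{itemize}
\end{lem}

\begin{proof}
Assume \eqref{seq}. First, $Z<\infty$ $\mu$-a.e. on $E^0$. Otherwise, by Egorov's theorem, $\inf_AZ_k\rightarrow\infty$ for some $A\subset E^0$ with $\mu(A)>0$. This contradicts
$$P_0(w)=P_0(Z_k+w)\ge P_0(A)\,\inf_AZ_k.$$
Fix $P\in K_w$. It suffices to prove that $Z_k\rightarrow Z$ almost uniformly. Indeed, $w$ is tight, so that $(Z_k+w)\wedge m$ then converges almost uniformly for each $m$, and
$$P\bigl((Z+w)\wedge m\bigr)=\lim_kP\bigl((Z_k+w)\wedge m\bigr)\le P(w).$$

\medskip

\noindent (i) Let $G$ be the set where $Z_k$ has a finite limit. Fix $i$, and write $\omega=(z,y)$, where $y=\omega_i$ and $z$ collects the other coordinates. Choose $z^1,z^2,\ldots$ such that $U=\bigcup_mG_{z^m}$ has maximal $\mu_i$-measure. Then $\mu_i(G_z\setminus U)=0$ for every $z$, so that $\mu(G\cap\{\pi_i\notin U\})=0$. As $E^0$ is full, $\mu_i(U)=1$. Let $\tau_i(y)$ be the first $m$ with $y\in G_{z^m}$ (and $\tau_i=1$ off $U$), and define
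$$g_i^k(y)=Z_k\bigl(z^{\tau_i(y)},y\bigr).$$
Then $g_i^k$ has a finite limit $\mu_i$-a.e., so $\oplus_ig_i^k$ converges almost uniformly to a tight limit.

\medskip

\noindent Since $Z_k$ is a sum of functions of one coordinate, $Z_k-\oplus_ig_i^k$ is constant on each cell $\{\tau_1(\pi_1)=m_1,\ldots,\tau_n(\pi_n)=m_n\}$. If the cell is not $P^*$-null, these constants converge in $(-\infty,\infty]$. Finitely many such cells carry $P$-probability arbitrarily close to $1$. Hence $Z_k$ converges almost uniformly.

\medskip

\noindent (ii) Let $U$ be the set of $x$ such that $Z_k(x,\cdot)$ has a finite limit $\mu_2$-a.e. on $E^0_x$. Then $\mu_1(U)=1$. Apply Lemma \ref{ref} to $E^0$ and $U$. Add the points of $N$ to the list $(x^m)$, and redefine $\tau$ on $N$ so that $x^{\tau(x)}=x$ there. The term $f_2^k(y)$ of $Z_k$ cancels in the difference
$$Z_k(x,y)-Z_k\bigl(x^{\tau(x)},y\bigr)=\theta_k(x)\cdot v(y),$$
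where $\theta_k:\Omega_1\rightarrow\mathbb{R}^{d+1}$ vanishes on $N$.

\medskip

\noindent Let $x\in U\setminus N$. The vectors $e$ such that $\theta_k(x)\cdot e$ has a finite limit form a linear space. It contains $v(y)$ for almost all $y\in E^0_x\cap E^0_{x^{\tau(x)}}$, and hence it includes $V(E^0_x)$. Thus the projection $\theta_k'(x)$ of $\theta_k(x)$ onto $V(E^0_x)$ converges. By assumption,
$$Z_k(x,y)=Z_k\bigl(x^{\tau(x)},y\bigr)+\theta_k'(x)\cdot v(y)\quad\text{a.s.}$$
The last term converges a.s., and almost uniformly, to a finite tight limit. So the first term on the right converges a.s., and Lemma \ref{egorov} applies to it.
\end{proof}

\noindent With more than two dates, the strategies depend on several coordinates and Lemma \ref{egorov} does not apply to them. We shall only bound them, and then use the martingale property of $P$.

\begin{lem}\label{chain}
For $i<n$, let $r_i$ be the density, with respect to $\mu_i\otimes\mu_{i+1}$, of a probability measure with marginals $\mu_i,\mu_{i+1}$ under which $(X_i,X_{i+1})$ is a martingale. Suppose
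\begin{equation}\label{glue}
dP^*=\prod_{i<n}r_i(\pi_i,\pi_{i+1})\,d\mu.
\end{equation}
Then $w=\oplus_iw_i$ has the Fatou property whenever $1+\abs{X_i}\le w_i\in L_1(\mu_i)$ for all $i$.
\end{lem}

\begin{proof}
Assume \eqref{seq} and fix $P\in M_1$. Since $P^*\in M_1\cap\Gamma$, the usual Fatou lemma gives $Z<\infty$ a.s. Let $\kappa_i(x,dy)=r_i(x,y)\,\mu_{i+1}(dy)$. For $\mu_i$-almost all $x$, this is a probability measure under which $\Delta_i$ has mean $0$; we discard the other $x$. Let $\Lambda_i(x)$ be the smallest linear subspace containing $\Delta_i$ with $\kappa_i(x,\cdot)$-probability $1$. As for $V(C_x)$, the projection onto $\Lambda_i(x)$ is measurable in $x$.

\medskip

\noindent {\em Step 1: a decomposition.} We claim that
\begin{equation}\label{dec}
Z_k=\sum_{i=1}^n\phi_i^k+\sum_{i<n}\eta_i^k\cdot\Delta_i\quad\text{a.s.},
\end{equation}
where all the $\phi_i^k$ and $\eta_i^k$ have finite limits a.s., and
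\begin{itemize}
\item $\phi_1^k$ is a function of $\pi_1$;
\item $\phi_{i+1}^k$ is a function of $(\tau_i(\pi_i),\pi_{i+1})$, for some $\tau_i:\Omega_i\rightarrow\mathbb{N}$ independent of $k$;
\item $\eta_i^k$ is a function of $(\pi_1,\ldots,\pi_i)$ with values in $\Lambda_i(\pi_i)$.
\end{itemize}
Say that a function has {\em order $i$} if it equals $\sum_{j\le i}f_j(\pi_j)+\sum_{j<i}h_j(\pi_1,\ldots,\pi_j)\cdot\Delta_j$, with finite but possibly unbounded $f_j$ and $h_j$. Suppose that $Y_k$ has order $i+1$ and a finite limit a.s. With $z=(\omega_1,\ldots,\omega_i)$, $x=\omega_i$ and $y=\omega_{i+1}$, write
$$Y_k(z,y)=Y_k'(z)+f^k(y)+h^k(z)\cdot\Delta_i,\quad\quad Y_k'\text{ of order }i.$$
Let $C=\{r_i>0\}$, and call $z$ good if $Y_k(z,\cdot)$ has a finite limit $\mu_{i+1}$-a.e. on $C_x$. Under $P^*$, almost every $z$ is good. By Fubini's theorem, there is a set $U$ with $\mu_i(U)=1$, each point of which is the last coordinate of a good $z$. Take $(x^m)$ and $\tau_i=\tau$ from Lemma \ref{ref}, and good points $z^m$ ending in $x^m$. For $m=\tau_i(x)$, put
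\begin{align*}
\phi_{i+1}^k&=Y_k(z^m,y),\\
Y_k''(z)&=Y_k'(z)-Y_k'(z^m)-h^k(z^m)\cdot\bigl(X_i(x)-X_i(x^m)\bigr).
\end{align*}
Then $Y_k''$ has order $i$, because $m$ depends on $x$ only, and
$$Y_k-\phi_{i+1}^k=Y_k''(z)+\bigl(h^k(z)-h^k(z^m)\bigr)\cdot\Delta_i.$$
Let $z$ be good, with $x\in U$. The right-hand side is a linear function of $v(y)$, and it converges for almost all $y\in C_x\cap C_{x^m}$. So this linear function converges on all of $V(C_x)$. That space contains $(1,X_i(x))$, which is the mean of $v$ under $\kappa_i(x,\cdot)$, and hence it includes $\{0\}\times\Lambda_i(x)$. Therefore $Y_k''(z)$ converges, and so does the projection $\eta_i^k(z)$ of $h^k(z)-h^k(z^m)$ onto $\Lambda_i(x)$. We obtain
$$Y_k=Y_k''+\eta_i^k\cdot\Delta_i+\phi_{i+1}^k\quad\text{a.s.},$$
and $\phi_{i+1}^k$ converges a.s. as well. Starting from $Y_k=Z_k$ and iterating, we get \eqref{dec}.

\medskip

\noindent {\em Step 2: $s_i=\sup_k\abs{\eta_i^k}$ is tight.} Put
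$$W_i^k=\sum_{j<i}\eta_j^k\cdot\Delta_j\quad\text{and}\quad u_j=w_j(\pi_j)+\sup_k\abs{\phi_j^k}.$$
The $u_j$ are tight by Lemma \ref{egorov}. We construct, backwards in $i<n$, functions $\beta_i:\Omega_i\rightarrow\mathbb{N}$ such that
\begin{equation}\label{bound}
W_i^k\ge\frac{\abs{\eta_i^k}}{\beta_i(\pi_i)}-\sum_{j\le i}u_j-\beta_i(\pi_i)\quad\text{a.s., for all }k.
\end{equation}
Suppose we know that
\begin{equation}\label{next}
W_{i+1}^k\ge-\sum_{j\le i}u_j-u\quad\text{a.s., where }u=u_{i+1}+\beta_{i+1}(\pi_{i+1}).
\end{equation}
For $i=n-1$, this follows from $Z_k\ge-w$, with $\beta_n=0$. For smaller $i$, it follows from \eqref{bound} at $i+1$. Note that $u$ depends on $(x,y)=(\omega_i,\omega_{i+1})$ only. Let $\beta_i(x)$ be the first integer $m\ge 1$ such that $\kappa_i(x,\{u\le m\})>0$ and
$$\int 1(u\le m)\,\bigl(e\cdot\Delta_i-1/m\bigr)^+\,\kappa_i(x,dy)+\text{dist}\bigl(e,\Lambda_i(x)\bigr)>0$$
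for all unit vectors $e$. The left-hand side is continuous in $e$, measurable in $x$ and non-decreasing in $m$. For each $e$ it is eventually positive: if $e\in\Lambda_i(x)$, then $e\cdot\Delta_i$ has mean $0$ without being a.e. zero. By compactness of the sphere, $\beta_i$ is well defined $\mu_i$-a.e., and it is measurable. For almost every $z$, we can now choose $y$ such that \eqref{next} holds at $(z,y)$ and
$$u\le\beta_i(x),\qquad\eta_i^k(z)\cdot\Delta_i\le-\abs{\eta_i^k(z)}/\beta_i(x).$$
This yields \eqref{bound}.

\medskip

\noindent Finally, $W_1^k=0$. If $\sup_k\abs{W_i^k}$ is tight, then $s_i$ is tight by \eqref{bound}, and so is $\sup_k\abs{W_{i+1}^k}$. Step 2 follows by induction.

\medskip

\noindent {\em Step 3: conclusion.} Fix $\epsilon>0$. By \eqref{ui} and Step 2, we can choose successively $t_1,\ldots,t_{n-1}>0$ such that the sets $A_i=\{s_i\le t_i\}$ satisfy
\begin{equation}\label{small}
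P\bigl(w\,1_{A_i^c}\bigr)\le\frac{\epsilon}{1+t_1+\ldots+t_{i-1}}.
\end{equation}
By Lemma \ref{egorov}, there is also a set $A_n$, satisfying \eqref{small} with $i=n$, on which $\sum_i\phi_i^k$ converges uniformly to a bounded limit. Put $B_i=A_1\cap\ldots\cap A_i$. Let $\eta_i=\lim_k\eta_i^k$ where the limit exists, and $\eta_i=0$ elsewhere.

\medskip

\noindent For $i<n$, the function $1_{B_i}(\eta_i-\eta_i^k)$ depends on $(\pi_1,\ldots,\pi_i)$ only and is bounded by $2t_i$. Its product with $\Delta_i$ thus has $P$-integral $0$. Since $\abs{\Delta_i}\le w$,
$$\bigl\lvert P\bigl(1_{B_n}(\eta_i-\eta_i^k)\cdot\Delta_i\bigr)\bigr\rvert\le 2t_i\sum_{j>i}P\bigl(w\,1_{A_j^c}\bigr)\le 2n\epsilon.$$
By \eqref{dec}, $\limsup_kP\bigl((Z-Z_k)1_{B_n}\bigr)\le 2n^2\epsilon$. Moreover,
$$P\bigl((Z_k+w)1_{B_n}\bigr)\le P(Z_k+w)=P(w)\quad\text{and}\quad P(B_n^c)\le n\epsilon.$$
Hence $P\bigl((Z+w)\wedge m\bigr)\le P(w)+2n^2\epsilon+mn\epsilon$ for each $m$. Let $\epsilon\rightarrow 0$ and then $m\rightarrow\infty$.
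\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $A\in\mathcal{A}$ with $\mu(A)>0$, write $M(A)$ for the set $M_1$ corresponding to the reference measure $\mu(\cdot\mid A)$. Let $\otimes_i\lambda_i$ be the product measure in (H1). Since $M_1\ne\emptyset$, we have $\mu_i\ll\lambda_i$. Every $P\in M$ gives probability $1$ to $\prod_i\{d\mu_i/d\lambda_i>0\}$, and on this set $\otimes_i\lambda_i$ is equivalent to $\mu$. Hence $\mu(E)>0$ and $M_1=M(E)$. In view of Theorem \ref{dual}, all the assertions depend on $M_1$ only. So we may replace $P^*$ by any reference measure giving the same $M_1$, and we take $P^*=\mu(\cdot\mid E)$.

\medskip

\noindent Since $M_1\cap\Gamma$ is convex, (c) implies (b) by the Hahn--Banach theorem. Obviously (b) implies (d). Also, (b) implies
\begin{equation}\label{dom}
\text{there is }R\in M_1\cap\Gamma\text{ such that }P\ll R\text{ for all }P\in M_1.
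\end{equation}
Indeed, $M_1\cap\Gamma$ is closed under countable mixtures, so it contains an $R$ maximizing $P^*(dR/dP^*>0)$. This $R$ dominates $M_1\cap\Gamma$, and hence its closure. In turn, \eqref{dom} implies (a).

\medskip

\noindent {\em (a) implies (c).} By (a), $F$ is polar. Hence $M_1=M(E^0)$, where $E^0=E\setminus F$, and Lemma \ref{max} gives $P_0\in M_1$ with $P_0\sim\mu(\cdot\mid E^0)$. In particular, $E^0$ is full. For $f^*=\oplus_if_i$, put $w=w_0+\oplus_i\abs{f_i}$, so that $K_w=M_1$. If $X=0$ or $n=2$, Lemma \ref{two} applies with $E$ replaced by $E^0$. Then (c) follows from Lemma \ref{bipolar} with $\xi=-c$.

\medskip

\noindent In the remaining case, fix $i<n$. The law of $(\pi_i,\pi_{i+1})$ under $P_0$ is a finitely additive martingale coupling. It is equivalent to the restriction of $\mu_i\otimes\mu_{i+1}$ to some $E_i^0\subset E_i$. So the two-date problem with this reference measure satisfies (a). By the case $n=2$, it satisfies \eqref{dom}. We obtain densities $r_i$ as in Lemma \ref{chain} such that
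\begin{equation}\label{pairs}
\{r_i>0\}\subset E_i\quad\text{and}\quad P\bigl(r_i(\pi_i,\pi_{i+1})>0\bigr)=1\text{ for all }P\in M_1.
\end{equation}
Let $E'=\bigcap_{i<n}\{r_i(\pi_i,\pi_{i+1})>0\}$. By (H2) and \eqref{pairs}, $E'\subset E$ and $M_1=M(E')$. Thus we may take \eqref{glue} as reference measure, and (c) follows from Lemmas \ref{chain} and \ref{bipolar}.

\medskip

\noindent {\em Under {\rm (H3)}, (d) implies (a).} Take $P_0\in M_1\cap\Gamma$ and $E^0=E\cap\{dP_0/d\mu>0\}$. This set is full, so Lemma \ref{two}(i) applies if $X=0$. If $n=2$ and $X\ne 0$, we check condition (ii) of that lemma. We have $\mu_2(E^0_x)>0$ for almost all $x$. If the law of $X_2$ charges no hyperplane, it follows that $V(E_x^0)=\mathbb{R}^{d+1}$. In the real case, $V(E_x^0)\ne\mathbb{R}^2$ means that $E^0_x$ reduces a.e. to an atom of $\mu_2$. By the martingale property, for almost all such $x$ this atom is $x$. So we can take $N$ to be the set of atoms of $\mu_2$. Hence, if $X=0$ or $n=2$, Lemmas \ref{two} and \ref{bipolar} give (c), and therefore (a).

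\medskip

\noindent In the remaining case, the two-date problem associated with each $E_i$ satisfies (d) and (H3), and hence \eqref{dom}. This again gives densities satisfying \eqref{pairs}. The measure \eqref{glue} then belongs to $M_1=M(E')$ and dominates it. So \eqref{dom} holds, and (a) follows.

\medskip

\noindent {\em The last assertion.} Take $P_0\in M_1\cap\Gamma$ with $P_0(c)<\infty$. Replacing $E$ by $E\cap\{c<\infty\}$ removes only f.a.p.'s of infinite cost. As just shown, Lemma \ref{two} applies, now with $w=w_0+c\,1(c<\infty)$. Lemma \ref{bipolar}, with $\xi=-c\,1(c<\infty)$, gives \eqref{three}.
\end{proof}

\subsection{Four examples}
The first one, adapted from \cite[Ex. 5--6]{RIGO}, shows that (a)--(d) may all fail.

\begin{ex}\label{triangle}
In the real case, let $n=2$ and let $\mu_1=\mu_2$ be uniform on $(0,1)$. Let $P^*$ be uniform on $\{0<s<t<1\}$, and let $T$ be a cluster point of the sequence $P^*(\cdot\mid t-s<1/k)$. Then $T\in M$, $T\ll P^*$ and $T(\abs{t-s})=0$, so that $T\in M_1$. But no probability measure carried by $\{s<t\}$ has equal marginals.
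\end{ex}

\noindent The other three show that (H3), (H1) and (H2), in this order, cannot be omitted.

\begin{ex}\label{plane}
Let $n=2$, $\Omega_i=\mathbb{R}^2$ and $X_i=\pi_i$. Let $s$ and $t$ be uniform on $(0,1)$, and define a martingale law $R$ as follows. With probability $1/2$, start at $(s,0)$, and move to $(2,0)$ with probability $s/2$ and to the origin otherwise. With probability $1/2$, start at the origin, and move to $(t,1)$, move to $-(t,1)$, or stay, with probabilities $1/4$, $1/4$, $1/2$. Let $\mu_1,\mu_2$ be the marginals of $R$. Then $R\ll\mu$. Put
$$A=\bigl\{(x,y):x\ne 0,\ \abs{y_2}=1,\ y_1>x_1y_2\bigr\},\qquad P^*=\tfrac12R+\tfrac12\mu(\cdot\mid A).$$
Conditions (H1), (H2) and (d) hold. The function
$$y_1\,1(\abs{y_2}=1)-x_1y_2-y_1\,1(x=0)$$
agrees a.s. with an element of $S$. It vanishes $R$-a.s. and is positive on $A$. Hence $Q(A)=0$ for all $Q\in M_1\cap\Gamma$.

\medskip

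\noindent Now modify $R$. Let the origin always stay. From $(s,0)$, lower the probability of moving to the origin by $1/2$, and move instead to $(t,1)$ or to $-(t',1)$, with probability $1/4$ each. Here $(s,t)$ and $(t',s)$ have the law $T$ of Example \ref{triangle}. The marginals are unchanged, and the resulting f.a.p. is in $M_1$. It gives probability $1/4$ to $A$, so (b) fails.
\end{ex}

\begin{ex}\label{digits}
Consider the real case with $n=2$, and let $d_j(u)$ be the $j$-th binary digit of $u\in[0,1)$. Under $Q_k$, let $\pi_1$ be uniform on $\{d_k=0\}$ and let $\pi_2=\pm(2+\pi_1+2^{-k})$, the sign being drawn so as to give a martingale. The marginals of $Q_k$ are carried by $[-3,3]$ and have densities bounded by $2$. So a cluster point $Q_\infty$ of $(Q_k)$ is a martingale f.a.p. with $\sigma$-additive marginals. Put
$$P^*=\sum_{k\ge 1}2^{-k}Q_k,\qquad P=\tfrac12P^*+\tfrac12Q_\infty,$$
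and let $\mu_1,\mu_2$ be the marginals of $P$. Then $P\in M_1$ and $P\sim P^*$, so (a) holds.

\medskip

\noindent The function $g_j=d_j(\abs{\pi_2}-2)-d_j(\pi_1)$ equals $1(j=k)$, $Q_k$-a.s. Thus $g_j\ge 0$ and $\sum_jg_j=1$ a.s. But every $Q\in M$ satisfies $Q(g_j)=P(g_j)=2^{-j-1}$, and these numbers add up to $1/2$. Hence $M_1\cap\Gamma=\emptyset$.
\end{ex}

\begin{ex}\label{memory}
Consider the real case with $n=3$. Put $I_k=(2^{-k},2^{1-k})$ and $a_k=3+1/k$. Under $Q_k$, let $\pi_1,s,t$ be independent and uniform on $(0,1)$, $I_k$, $I_k$. Let $\pi_2=\pi_1\pm s$, with a fair sign. Let $\pi_3=a_k$ with conditional probability $t/(a_k-\pi_2+t)\le 2^{1-k}$, and $\pi_3=\pi_2-t$ otherwise. Each $Q_k$ is a martingale law on $[-2,4]^3$. The marginals of a cluster point $Q_\infty$ are bounded by Lebesgue measure on $[-2,2]$, so they are $\sigma$-additive. Put
$$P^*=\sum_{k\ge 1}2^{-k}Q_k,\qquad P=\tfrac1{13}P^*+\tfrac{12}{13}Q_\infty,$$
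and let the $\mu_i$ be the marginals of $P$. Then (H1) holds. So does (a), because $P\in M_1$ and $P\sim P^*$.

\medskip

\noindent The sets $A_k=\{\abs{\pi_2-\pi_1}\in I_k\}$ cover $\Omega$ a.s., and
$$1_{A_k}\,(\pi_3-\pi_2)\le 6\cdot 1(\pi_3=a_k)-2^{-k}\,1_{A_k}\quad\text{a.s.}$$
Since $\mu_3\{a_k\}\le 2^{1-2k}/13$, each $Q\in M_1$ satisfies $Q(A_k)\le\frac{12}{13}\,2^{-k}$. Hence $M_1\cap\Gamma=\emptyset$.
\end{ex}

\section{Existence of equivalent and absolutely continuous couplings}\label{exist}

\noindent Here $P^*$ is a probability measure. We first take up the question in \cite{RIGO} on equivalent couplings. The relevant condition is a form of ``no free lunch with vanishing risk'':
\begin{equation}\label{nfl}
p(1_A)>0\quad\quad\text{whenever }P^*(A)>0.
\end{equation}
For spaces of bounded random variables, existence criteria for equivalent f.a.p.'s are in \cite{BPR13} and \cite{BPR15}.

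\begin{cor}\label{equiv}
Condition \eqref{nfl} holds if and only if $P\sim P^*$ for some $P\in M_1$. Under {\rm (H1)} and {\rm (H2)}, such a $P$ can be taken to be a probability measure.
\end{cor}

\begin{proof}
If $P\in M_1$, then $p(1_A)\ge P(A)$, so \eqref{nfl} is necessary. Conversely, assume \eqref{nfl}. Taking $A=\Omega$, Theorem \ref{dual} gives $M_1\ne\emptyset$. By \eqref{price}, the polar sets are exactly the $P^*$-null sets. Hence the f.a.p. of Lemma \ref{max} is equivalent to $P^*$, and condition (a) of Theorem \ref{main} holds. Under (H1) and (H2), we get a probability measure $R$ as in \eqref{dom}. Its null sets are the polar sets, so $R\sim P^*$.
\end{proof}

\noindent For $n=2$ and $X=0$, the polar sets can be described by means of rectangles. Consider Hall's condition
\begin{equation}\label{hall}
\mu_1(A)+\mu_2(B)\le 1\quad\quad\text{whenever }P^*(A\times B)=0.
\end{equation}
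Conditions of this type are known to give finitely additive couplings; see e.g. \cite[Theo. 7.4]{LOV}. Call $(A,B)$ {\em critical} if $P^*(A\times B)=0$ and $\mu_1(A)+\mu_2(B)=1$. Among the countable unions of rectangles $A^c\times B^c$ with $(A,B)$ critical, let $G$ be one of maximal $P^*$-probability. For finite spaces, part (ii) below is a classical theorem on patterns of non-negative matrices; see \cite{BRU}.

\begin{thm}
Let $n=2$, $P^*\ll\mu$ and $E=\{dP^*/d\mu>0\}$.
\begin{itemize}
\item[(i)] There is $P\in\Gamma$ with $P\ll P^*$ if and only if \eqref{hall} holds and $E\setminus G$ is full.
\item[(ii)] There is $P\in\Gamma$ with $P\sim P^*$ if and only if \eqref{hall} holds and $P^*(G)=0$.
\end{itemize}
\end{thm}

\begin{proof}
Take $X=0$. If $P\in M_1$ and $P^*(A\times B)=0$, then
$$P(A^c\times B^c)=1-\mu_1(A)-\mu_2(B).$$
This proves necessity in (i) and (ii). Now assume \eqref{hall}. If $f,g$ are bounded and $f(x)\ge g(y)$ a.s., then
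\begin{equation}\label{layer}
\mu_1(f)-\mu_2(g)=\int\bigl\{1-\mu_1(f\le t)-\mu_2(g>t)\bigr\}\,dt\ge 0.
\end{equation}
So $M_1\ne\emptyset$ by Theorem \ref{dual}. If equality holds in \eqref{layer}, the pair $(\{f\le t\},\{g>t\})$ is critical for almost all $t$, and therefore $f(x)=g(y)$ a.s. outside $G$.

\medskip

\noindent We claim that every polar set is a.s. contained in $G$. If not, there is a polar $C\subset E\setminus G$ with $\alpha=\mu(C)>0$. By \eqref{price}, there are bounded $f_k,g_k$ such that
$$f_k(x)-g_k(y)\ge 1_C(x,y)\text{ a.s.}\quad\text{and}\quad\mu_1(f_k)-\mu_2(g_k)\le 1/k.$$
The triples $(x,y,y')$ with $(x,y)\in C$ and $(x,y')\in C$ have product measure at least $\alpha^2$, by the Cauchy--Schwarz inequality. By symmetry, those which also satisfy $g_k(y)\le g_k(y')$ have measure at least $\alpha^2/2$. Hence, for a suitable $y'$ and $t_k=g_k(y')$,
$$\mu\bigl\{(x,y)\in C:g_k(y)\le t_k,\ f_k(x)\ge t_k+1\bigr\}\ge\alpha^2/2.$$
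Let $\psi_k(s)=(s-t_k)^+\wedge 1$, $f_k'=\psi_k\circ f_k$ and $g_k'=\psi_k\circ g_k$. Both $\psi_k(s)$ and $s-\psi_k(s)$ are non-decreasing. So $f_k'(x)\ge g_k'(y)$ a.s., and \eqref{layer} applies to $f_k-f_k'$ and $g_k-g_k'$. It follows that
$$\mu_1(f_k')-\mu_2(g_k')\le 1/k\quad\text{and}\quad\int_C\bigl(f_k'(x)-g_k'(y)\bigr)\,d\mu\ge\alpha^2/2.$$
Along a subsequence, $f_k'$ and $g_k'$ have weak $L_2$-limits $f$ and $g$, with values in $[0,1]$. These satisfy $f(x)\ge g(y)$ a.s. and give equality in \eqref{layer}. Yet $f(x)>g(y)$ on a part of $C$ of positive measure. This contradiction proves the claim.

\medskip

\noindent If $P^*(G)=0$, the claim gives \eqref{nfl}, and Corollary \ref{equiv} proves (ii). If $E\setminus G$ is full, the claim and Lemma \ref{max} allow us to apply Lemma \ref{two}(i) with $E^0=E\setminus G$ and $w=w_0$. Lemma \ref{bipolar} then gives $M_1\cap\Gamma\ne\emptyset$, which proves (i).
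\end{proof}

\noindent Two remarks close the paper.

\medskip

\noindent The first concerns the setting of \cite[Theo. 9]{RIGO}. There, if $M_1\ne\emptyset$, all the $\mu_i$ but one are discrete, and then $M=\Gamma$. Indeed, each $P\in M$ is the sum of its restrictions to the countably many values of the discrete coordinates, and each restriction is bounded by the remaining marginal. So Theorem \ref{dual} already gives $\sigma$-additive existence and duality in that setting, with neither compact support nor (H2).

\medskip

\noindent The second concerns what is left open. By Example \ref{memory}, some restriction is needed on how the possible moves of $X$ depend on the past, but we do not know the weakest one. The conjecture of \cite{RIGO} on stability is not addressed here.

\end{document}
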